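# Three parallel mediators identify mediation effects without a surrogate confounder: an exact criterion for arbitrary mediator errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Qu identify direct and indirect effects under latent confounding by assuming either that the confounder can be recovered from the treatment and mediators, or that some mediators do not affect the outcome. We remove both assumptions for a scalar confounder that enters three mediators linearly. The outcome may depend on the treatment and mediators through any measurable function. The law of the confounder, its nonlinear effect on the outcome, and the laws of the mediator errors are unknown and need no moments. With a normal outcome error, we give a necessary and sufficient condition for identification. If the confounder has a positive density, the condition is that its effect on the outcome is not linear plus periodic. Under a randomized treatment, identification fails in exactly two families: the linear normal model and a generalized inverse Gaussian model. Further mediators may be discrete, nonadditive and mutually dependent. We also give extensions to non-normal outcome errors. The proof treats the posterior laws of the confounder as invariant laws of Markov chains.

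**Key words:** Causal identification, Exponential family, Functional equation, Latent confounder, Mediation analysis

## 1 Introduction

Mediation analysis divides a treatment effect into a part carried by intermediate variables and a direct part. An unmeasured common cause of the treatment, mediators and outcome can distort both parts. Several mediators that share this cause carry information about it. They cannot serve as ordinary proxies, however, because each may also affect the outcome.

Yuan and Qu [1] study this problem for parallel mediators, adapting the deconfounder of Wang and Blei [2]. Their main result, Theorem 5.1, concerns additive outcome and mediator models. It assumes a *consistent surrogate*: the latent variable is, in the limit, a function of the treatment and mediators. With finitely many mediators and overlap, a nondegenerate confounder is never such a function. Their Theorem 5.2 assumes instead that two mediators have no effect on the outcome. Related difficulties for the deconfounder are discussed in [3, 4].

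Other results require auxiliary variables or restrict the outcome function.

- Dukes et al. [5] use designated proxies. Miao et al. [6] use auxiliary variables or null treatments.
- Kong et al. [7] treat a parametric model with a binary outcome. Saha et al. [8] treat a categorical confounder with an outcome model that is linear in known features.
- Shuai et al. [9] treat parallel mediators in a linear outcome model, using nonlinear terms of the mediator regression.
- Lewbel et al. [10] identify a linear triangular system through non-normality. Li et al. [11] treat nonlinear effects of sublinear growth under normal confounding.

We ask when an *unrestricted* outcome function is identified if the mediator errors have *unknown laws*. For a scalar confounder, three linearly loaded mediators and a normal outcome error, we give a complete answer. There are three obstructions: a translation of the confounder in one treatment arm, the linear normal model known from [3], and a reflection that occurs for generalized inverse Gaussian laws. To our knowledge, the last obstruction and the completeness of this list are new. The result covers every model in the class, rather than generic models only.

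Our hypotheses do not contain those of [1], which allow a vector confounder and nonlinear loadings in every mediator, and do not specify the outcome error law. Some addition to those hypotheses is necessary: Section 5.1 gives two indistinguishable models with consistent surrogates, null mediators and different effects. Within our setting, an exact condition replaces the surrogate assumption, and only three mediators need be additive and parallel.

Section 2 fixes notation and Section 3 describes the model and method. Section 4 states the results, Section 5 gives examples, and Section 6 discusses open questions. Proofs are in the Supplementary Materials.

## 2 Background and Notation

We observe a binary treatment $T$, mediators $M=(M^{(1)},\dots,M^{(k)})$, an outcome $Y$ and covariates $X$. The potential values are $M(t)$ and $Y(t,m)$, with $M=M(T)$ and $Y=Y(T,M)$. The average mediation and direct effects [12] are
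$$\delta(t)=E\{Y(t,M(1))-Y(t,M(0))\},\qquad \zeta(t)=E\{Y(1,M(t))-Y(0,M(t))\},$$
whenever these expectations exist. The total effect is $\delta(t)+\zeta(1-t)$.

We work conditionally on $X=x$ and suppress $x$. Every component of the model may depend on $x$, and population effects follow by averaging.

Two models are *equivalent* if they give the same law of $(T,M,Y)$. Tildes mark the second model. We write $\mathcal L_q(\cdot)$ for the law of a variable when the confounder has law $q$, and $*$ for convolution. A law *dominates Lebesgue measure* if it charges every set of positive Lebesgue measure.

## 3 Methodology

### 3.1 An additive pathway with one shared confounder

Let $U$ be a real latent variable, and let
$$M^{(j)}(t)=\beta_jt+\lambda_jU+\epsilon_j\quad(1\le j\le k),\qquad Y(t,m)=f(t,m)+g(U)+\epsilon_Y. \tag{1}$$
This is the additive model of [1] with a one-factor mediator block. The function $f$ is any Borel function, so interactions of every order are allowed. The treatment may depend on $U$ in an unknown way. Intercepts are absorbed in the $\epsilon_j$.

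Since $M(t)=M+(t-T)\beta$, we have
$$\begin{aligned}\delta(t)&=E\{f(t,M+(1-T)\beta)-f(t,M-T\beta)\},\\ \zeta(t)&=E\{f(1,M+(t-T)\beta)-f(0,M+(t-T)\beta)\}.\end{aligned}\tag{2}$$
We call $(\beta,f)$ *identified* in a class of models if every equivalent model in the class has $\tilde\beta=\beta$ and $\tilde f=f+\text{constant}$ almost everywhere, with one constant for both arms. By (2), this identifies $\delta(t)$ and $\zeta(t)$. It likewise identifies the effect through any subset of mediators.

### 3.2 Comparing models through the posterior of the confounder

Put $\eta_j=\epsilon_j/\lambda_j$, with density $p_j$ and log-density $\ell_j$. Define
$$R_j=(M^{(j)}-\beta_jT)/\lambda_j=U+\eta_j.$$
Let $\mu_t$ be the law of $U$ given $T=t$. In an arm where $U$ has law $\mu$, its posterior given $R=r$ is
$$q_r(du)\propto\mu(du)\prod_{j=1}^kp_j(r_j-u). \tag{3}$$

We will show that equivalent models share these posteriors. If their outcome functions differ by $h(r)$ in this arm, then
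$$\mathcal L_{q_r}\{g(U)+h(r)+\epsilon_Y\}=\mathcal L_{q_r}\{\tilde g(U)+\tilde\epsilon_Y\}. \tag{4}$$
Of two normal errors, one is a convolution factor of the other. Cancelling it gives, for a probability law $\kappa$,
$$\mathcal L_{q_r}\{g(U)+h(r)\}=\mathcal L_{q_r}\{\tilde g(U)\}*\kappa. \tag{5}$$

Suppose $g$ is invertible and $\kappa$ is nondegenerate. Then (5) says that $q_r$ is the unique invariant law of a Markov chain that depends on $r$ only through $h(r)$. Thus $h$ is a one-dimensional sufficient statistic for $U$, which very few error laws allow. If $\kappa$ is degenerate, a nonconstant $h$ forces every posterior law of $g(U)$ to be symmetric. Three mediators suffice to classify that case too.

## 4 Theoretical Results

**Assumption 1 (Shared confounder).** We have $k\ge3$, every $\lambda_j$ is nonzero, and $U$ is nondegenerate. The variables $(T,U),\epsilon_1,\dots,\epsilon_k,\epsilon_Y$ are independent.

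This implies sequential ignorability and the parallel-mediator condition given $U$.

**Assumption 2 (Overlap).** We have $0<P(T=1\mid U)<1$ almost surely. Each $p_j$ is positive, bounded, continuous and piecewise continuously differentiable. Its characteristic function vanishes on no interval.

Normal, Laplace, logistic, Student and Gumbel errors all qualify. The errors need not have the same law.

Call a continuous function $g$ *regular for $\mu$* if it is strictly monotone or has a *flat value*. The latter is a number $v_0$ such that, for some $K$,
$$\limsup_{s\downarrow0}\ s^{-1}\mu\{u:|u|\le K,\ |g(u)-v_0|<s\}=\infty .$$

**Assumption 3 (Regular confounding effect).** The function $g$ is regular for $\mu_0$ and $\mu_1$.

If $\mu$ has a positive continuous density, every differentiable $g$ is regular. Indeed, a zero of $g'$ gives a flat value, and otherwise $g$ is strictly monotone. If $\mu$ has an atom, every continuous $g$ is regular.

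**Assumption 4 (Normal outcome error).** $\epsilon_Y\sim N(0,\sigma^2)$, with $\sigma>0$ unknown.

We first identify the mediator block. The next lemma is a version of Kotlarski's theorem [13]; see [14] for earlier versions that allow characteristic functions with zeros.

**Lemma 4.1.** *Let two equivalent models satisfy Assumptions 1 and 2. After an affine reparametrization of $\tilde U$, we have $\tilde\lambda=\lambda$, and $\tilde\epsilon_j$ has the law of $\epsilon_j$. Moreover, for some real $d$, $\tilde\beta=\beta-d\lambda$ and the law of $\tilde U-dt$ given $T=t$ is $\mu_t$.*

We next define the exceptional families.

- **Type N.** The function $g$ is affine, and $\mu$ and all $p_j$ are normal.
- **Type G.** The function $g$ is affine and nonconstant. For one $b>0$, the laws $\mu,p_1,\dots,p_k$ have densities proportional to
$$\exp(a_jx-A_je^{bx}-B_je^{-bx}),\qquad j=0,1,\dots,k,$$
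respectively, with $a_0=a_1+\dots+a_k$.

In Type G, $e^{bU}$ and the $e^{b\eta_j}$ have generalized inverse Gaussian laws, including the gamma and inverse gamma limits. We say the errors are *log-gamma with a common rate* if $p_j(x)\propto\exp(a_jx-A_je^{bx})$ for all $j$, with one $b\ne0$.

**Lemma 4.2.** *Let $k\ge3$, let the $p_j$ satisfy Assumption 2, and let $g,\tilde g$ be regular for $\mu$. Suppose (5) holds for all $r$, with $h$ continuous and nonconstant.*

1. *If $\kappa$ dominates Lebesgue measure, the errors are all normal, or are log-gamma with a common rate.*
2. *If $\kappa$ is a centered nondegenerate normal law, Type N holds and $\tilde g$ is affine.*
3. *If $\kappa$ is the point mass at zero, Type N or Type G holds and $g+\tilde g$ is constant.*

Lemma 4.2 concerns a single arm. The comparison between arms is governed by
$$\mathcal D=\{(d,d'):\ \text{the laws of }U+d\text{ and }U\text{ have the same null sets, and } g(U+d)-g(U)=d'\text{ a.s.}\}.$$

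**Theorem 4.1.** *Consider the class of models (1) satisfying Assumptions 1–4.*

*(a) The pair $(\beta,f)$ is identified if and only if $\mathcal D=\{(0,0)\}$. In that case (2) identifies $\delta(t)$, $\zeta(t)$ and the total effect.*

*(b) If neither arm is of Type N or Type G, the pairs compatible with the observed law are exactly*
$$\tilde\beta=\beta-d\lambda,\qquad \tilde f(t,m)=f(t,m)-d't+\text{constant}\ \text{ a.e.},\qquad (d,d')\in\mathcal D .$$

*(c) In the subclass where $T$ is independent of $U$, the pair $(\beta,f)$ is identified if and only if the model is of neither Type N nor Type G.*

If $U$ has a positive density on $\mathbb R$, the condition in (a) says that $g$ is not the sum of a linear and a periodic function. It holds for every strictly convex $g$ and every bounded strictly monotone $g$. If $U$ is bounded on one side, as with finitely many latent classes, it holds for every $g$. The condition does not involve the mediator error laws.

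Only three mediators need follow (1). Let $M^*(t)=F(t,U,\epsilon^*)$ be a further vector of mediators, where $F$ is unknown and $\epsilon^*$ is independent of the variables in Assumption 1 jointly. Let $f$ depend on $m^*$ as well. For overlap, suppose that $M^*(t)$ given $U=u$ has a density, with respect to one fixed measure, that is positive and continuous in $u$.

**Corollary 4.1.** *In this larger class, Assumptions 1–4 and $\mathcal D=\{(0,0)\}$ identify $f$ up to a constant. They also identify the mediation and direct effects for the full vector $(M,M^*)$.*

The components of $M^*$ may be discrete, may affect one another, and may involve interactions between $T$ and $U$.

Finally, we relax Assumption 4. A variable $Z$ is *self-decomposable* if, for each $a\in(0,1)$, it has the law of $aZ+Z_a$ for some $Z_a$ independent of $Z$. Examples include the Laplace, logistic, Student, Cauchy and Gumbel laws.

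**Theorem 4.2.** *Let Assumptions 1–3 hold. Suppose the mediator errors are neither all normal nor log-gamma with a common rate.*

*(a) Replace Assumption 4 by $\epsilon_Y=\sigma Z$, where $\sigma>0$ is unknown and $Z$ has a known self-decomposable law with support $\mathbb R$. Then all conclusions of Theorem 4.1 hold.*

*(b) Alternatively, let $\epsilon_Y$ have any unknown law whose characteristic function vanishes on no interval. Restrict the class to $g(u)=\gamma u$ with $\gamma\lambda_1\ge0$, or to $g(u)=\gamma u$ with $\gamma\lambda_1\le0$. Then the compatible pairs are exactly those displayed in Theorem 4.1(b). In particular, $(\beta,f)$ is identified under a randomized treatment.*

Part (b) covers rank-one linear confounding with no parametric distribution, provided the direction of confounding is known.

## 5 Examples

### 5.1 Translation between arms

For $(d,d')\in\mathcal D$, set
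$$\tilde U=U+dT,\qquad\tilde\beta=\beta-d\lambda,\qquad\tilde f(t,m)=f(t,m)-d't,\qquad\tilde g=g. \tag{6}$$
The observed variables are unchanged almost surely. Overlap holds because the laws of $\tilde U$ in the two arms have the same null sets. The other assumptions are also preserved.

For instance, take $U\mid T=t\sim N(t,1)$, $\lambda_j=1$, standard normal errors, $g(u)=u$ and $f(t,m)=m_1$. Then (6) changes $(\delta,\zeta)$ from $(\beta_1,0)$ to $(\beta_1-d,-d)$.

Both models have logistic treatment assignment and $k-1$ null mediators. In each, the confounder is the limit, as $k\to\infty$, of the average of the mediators after that model's treatment shifts are subtracted. Thus neither a consistent surrogate nor null mediators exclude (6). Theorems 5.1 and 5.2 of [1] need a further condition that fixes $d$.

A known treatment link can supply such a condition. Suppose the log-odds of treatment are affine in the confounder in both models, and $\mu_1$ has a smooth positive density. Then $\log\mu_1(u-d)-\log\mu_1(u)$ is affine, so $(\log\mu_1)''$ has period $d$.

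In the linear design of [1, Section 6.1], $U$ is a two-component normal mixture. Each $(\log\mu_t)''$ is nonconstant and has a finite limit at infinity. This excludes $d\ne0$ and both exceptional types. With five nonzero loadings, and errors satisfying Assumptions 2 and 4, that design is therefore identified in the logistic class.

### 5.2 The exceptional families

Let $T$ be independent of $U$, and let $g(u)=\gamma u$. Write $r_j=(m_j-\beta_jt)/\lambda_j$.

In Type N, $q_r=N(z(r),\tau^2)$ with $z$ affine and nonconstant. For any $\tilde\gamma$ near $\gamma$, an equivalent model is
$$\tilde g(u)=\tilde\gamma u,\qquad\tilde f=f+(\gamma-\tilde\gamma)z(r),\qquad\tilde\sigma^2=\sigma^2+(\gamma^2-\tilde\gamma^2)\tau^2 .$$

In Type G, the linear terms in the posterior log-density cancel. Hence $q_r$ is symmetric about
$$z(r)=\frac1{2b}\log\frac{B_0+\sum_{j\ge1}A_je^{br_j}}{A_0+\sum_{j\ge1}B_je^{-br_j}} .$$
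So $\tilde g=-g$ and $\tilde f=f+2\gamma z(r)$ give an equivalent model, for any outcome error. The function $z$ is strictly increasing in each coordinate. The mediation effects therefore differ whenever all $\beta_j/\lambda_j$ are positive.

The log-gamma exclusion in Theorem 4.2(b) is also needed. Take $U=-\log E_0$ and $\eta_j=\log E_j$, with independent standard exponential $E_j$. Given $R$, the variable $E_0$ is gamma with shape $k+1$ and rate $1+\sum_je^{R_j}$. Thus $U-\log(1+\sum_je^{R_j})$ is independent of $R$, and the confounding can be absorbed into $f$ and $\epsilon_Y$. A related exception occurs in the measurement error model of Schennach and Hu [15].

## 6 Discussion

For a scalar confounder, three parallel mediators identify an unrestricted outcome function without recovering the confounder for any subject. The obstructions in Theorem 4.1 occur for every $k\ge3$, so a large number of mediators does not by itself remove them.

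Some distributional restriction on the outcome is unavoidable. If only its conditional mean is additive, then $\tilde f=E(Y\mid T,M)$ and $\tilde g=0$ always fit the data. We have not classified the case in which $g$ is nonlinear and the outcome error is wholly unknown, nor the case of a vector confounder. Our results concern identification and give no rate of estimation.

## Supplementary Materials

Test functions are smooth with compact support. We use two elementary facts throughout. No $\ell_j$ is affine, because $p_j$ is integrable. A distribution symmetric about every point of an interval is invariant under all translations, and is therefore constant.

### A. Proof of Lemma 4.1

Fix an arm $t$. Let $\Psi$ be the continuous logarithm, near zero, of the characteristic function of $\mu_t$. Put
$$B(x,y)=\Psi(x+y)-\Psi(x)-\Psi(y),\qquad c_j=\tilde\lambda_j/\lambda_j.$$
The joint law of mediators $i\ne j$ gives $B(x,y)=\tilde B(c_ix,c_jy)$ near zero. Given two indices $j,l$, use a third index $i$ to obtain $\tilde B(x,y)=\tilde B(x,cy)$, where $c=c_l/c_j$. Order $j,l$ so that $|c|\le1$.

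If $|c|<1$, iteration gives $\tilde B=0$ near zero, and $y=-x$ gives $\operatorname{Re}\tilde\Psi(x)=0$. If $c=-1$, taking $y=x$ gives $\operatorname{Re}\tilde\Psi(2x)=0$. Either conclusion makes $\tilde\mu_t$ degenerate, contrary to Assumptions 1 and 2. So all $c_j$ are equal. Rescale $\tilde U$ to get $\tilde\lambda=\lambda$.

Now $B=\tilde B$, so $\tilde\Psi(x)-\Psi(x)=id_tx$ near zero for a real $d_t$. Shift $\tilde U$, compensating in the errors, so that $d_0=0$. Put $d=d_1$, and let $\varphi_j$ be the characteristic function of $\eta_j$. The marginal law of mediator $j$ in arm 0 gives $\tilde\varphi_j=\varphi_j$ near zero. Arm 1 then gives $\tilde\beta_j=\beta_j-d\lambda_j$.

It remains to pass from a neighborhood of zero to the line. For some $s_0>0$, arm 0 gives
$$\varphi_i(x)\varphi_j(y)=\tilde\varphi_i(x)\tilde\varphi_j(y)\qquad\text{whenever }|x+y|<s_0 .$$
Consider $\tilde\varphi_j/\varphi_j$ on the dense open set where both functions are nonzero. For a dense set of $x$, this ratio is constant on the part of that set in $(-x-s_0,-x+s_0)$. These intervals overlap and cover $\mathbb R$, so the ratio is identically one. By continuity, $\tilde\varphi_j=\varphi_j$.

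Finally, divide the characteristic function of $R_1$ in each arm by $\varphi_1$ on a dense set. This shows that $\tilde U-dt$ has law $\mu_t$ in arm $t$. ∎

### B. Two functional equations

The first lemma is a Darmois–Koopman–Pitman argument. Its two families are the location exponential families of Ferguson [16].

**Lemma S.1.** *Suppose $\mu$ has support $\mathbb R$, the real function $h$ is continuous, and $h(r)=h(r')$ implies $q_r=q_{r'}$. Then the errors are all normal, or are log-gamma with a common rate.*

*Proof.* By (3), $h(r)=h(r')$ implies that $\sum_j\{\ell_j(r_j-u)-\ell_j(r_j'-u)\}$ is constant in $u$.

Fix $r$ and $i\ne j$. A continuous real function is not injective on any open subset of a plane. So there are pairs of distinct points tending to $r$, differing only in coordinates $i,j$, at which $h$ agrees. Divide the preceding identity by the distance between the two points, and pass to a subsequence along which their direction converges. Differentiating the limit in $u$ gives, as distributions,
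$$a\,\ell_i''(r_i-\cdot)+a'\ell_j''(r_j-\cdot)=0,\qquad(a,a')\ne(0,0).$$

Neither distribution is zero. Since $r$ is arbitrary, all translates of all the $\ell_j''$ lie in a single one-dimensional space. Hence $\ell_j'''=b\ell_j''$ for a common real $b$, and $\ell_j''$ is a multiple of $e^{bx}$. The cases $b=0$ and $b\ne0$ give the two families. ∎

Write $F^{[z]}(x)=\{F(z+x)-F(z-x)\}/2$ for the odd part of $F$ about $z$. Let $\mathcal W_c$ be the three-dimensional space of solutions of $F'''=cF'$. The next equation is known from the study of the Cauchy mean value theorem [17, 18]. We prove the form we need.

**Lemma S.2.** *Let $F_1,F_2$ be locally integrable, with $1,F_1,F_2$ linearly independent. Suppose $F_1^{[z]}\ne0$ and $F_2^{[z]}=a(z)F_1^{[z]}$ for all $z$ in an open interval $I$. Then $F_1,F_2\in\mathcal W_c$ for some real $c$.*

*Proof.* For an odd test function $\omega$, put $y_i^\omega(z)=\int F_i(z+x)\omega(x)\,dx$. These functions are smooth, and $y_2^\omega=ay_1^\omega$ on $I$. Since $F_1^{[z]}\ne0$, the function $a$ is smooth. It is not constant, for otherwise $F_2-aF_1$ would be symmetric about every point of $I$. Shrink $I$ so that $a'\ne0$.

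The function $\omega''$ is odd, and $(y_i^\omega)''=y_i^{\omega''}$. Hence $(ay_1^\omega)''=a(y_1^\omega)''$, that is,
$$a''y_1^\omega+2a'(y_1^\omega)'=0 .$$
Thus every $y_1^\omega$ is a multiple of $A=|a'|^{-1/2}$ on $I$. Apply this to $\omega$ and $\omega''$, with $y_1^\omega\ne0$, to get $A''=cA$ for a constant $c$.

For every odd $\omega$ we now have $(y_1^\omega)''=cy_1^\omega$, and also $(y_2^\omega)''=a(y_1^\omega)''=cy_2^\omega$. So each distribution $F_i''-cF_i$ is symmetric about every point of $I$, and is constant. ∎

### C. Proof of Lemma 4.2

**Step 1: $g$ is strictly monotone.** Suppose $g$ has a flat value $v_0$. The density $dq_r/d\mu$ is bounded above, and is bounded away from zero on compact sets. By (5), the fixed probability measure $\mathcal L_\mu\{\tilde g(U)\}*\kappa$ then has infinite upper density at $v_0+h(r)$, for every $r$.

These points fill an interval, because $h$ is continuous and nonconstant. This contradicts the Lebesgue differentiation theorem. By regularity, $g$ is strictly monotone. Put $V=g(U)$.

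**Step 2: proof of part 1.** The right side of (5) has support $\mathbb R$. Hence $g$ is a homeomorphism of $\mathbb R$, and $\mu$ has support $\mathbb R$. For real $y$, define the Markov kernel
$$P_y(u,\cdot)=\text{the law of }g^{-1}\{\tilde g(u)-y+Z\},\qquad Z\sim\kappa .$$
Equation (5) says that $q_r$ is invariant for $P_{h(r)}$.

Each $P_y$ has at most one invariant probability. Suppose $q\ne q'$ are both invariant. Then $(q-q')^+P_y\ge(q-q')^+$, and equality holds because the masses agree. The same is true of $(q-q')^-$. Every nonzero invariant measure dominates the image of Lebesgue measure under $g^{-1}$. This is impossible for two mutually singular measures.

Thus $h(r)=h(r')$ implies $q_r=q_{r'}$, and Lemma S.1 proves part 1.

**Step 3: proof of part 2.** Let $\kappa=N(0,\tau^2)$. By part 1, $dq_r/dq_0\propto\exp\{\theta(r)S(u)\}$. For normal errors, $S(u)=u$ and $\theta(r)$ takes every real value. For log-gamma errors, $S(u)=-e^{-bu}$ and $\theta(r)$ is unbounded above.

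By (5), the log-density of $V$ under $q_r$, plus $v^2/(2\tau^2)$, is convex. Divide by $\theta$ and let $\theta\to\infty$ to see that $S\circ g^{-1}$ is convex. A nonconstant convex function on $\mathbb R$ is not bounded above, which excludes log-gamma errors. For normal errors, letting $\theta\to-\infty$ as well shows that $g$ is affine.

After rescaling $\theta$, the posterior laws of $V$ are therefore the tilts by $e^{\theta v}$ of its law under $q_0$. By (5), $q_r$ determines $h(r)$, so we may write $h=H(\theta)$. Put
$$\psi=\tilde g\circ g^{-1},\qquad\Delta=V-\psi(V),\qquad K(y)=\log E_{q_0}e^{yV}<\infty .$$
Taking moment generating functions in (5) at the argument $y-\theta$ gives
$$\log E_{q_0}e^{\theta\Delta+y\psi(V)}=K(y)+(y-\theta)H(\theta)-\tau^2(y-\theta)^2/2 .$$
The left side is convex in $\theta$ for each $y$. Take second differences in $\theta$, divide by $|y|$, and let $y\to\pm\infty$. This shows that $H$ is affine. The right side thus has the form
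$$K_1(y)+c_1\theta+c_2\theta^2+c_3\theta y .$$

Setting $y=0$ shows that $\Delta$ is normal or constant under $q_0$. A constant $\Delta$ would force $\tau=0$ in (5), so $c_2>0$. With $a=c_3/(2c_2)$, the moment generating function of $(\Delta,\psi(V)-a\Delta)$ factorizes. The support of this pair is therefore $\mathbb R\times C$ for a closed set $C$.

The same support is an invertible linear image of the graph of $\psi$, so it is connected and has empty interior. Hence $C$ is a point. It follows that $\psi$ is affine and $V$ is normal under $q_0$. By (3), $\mu$ has a quadratic log-density, so it is normal. This proves part 2.

**Step 4: in part 3, the posteriors of $V$ are symmetric.** Let $\kappa$ be the point mass at zero. Step 1 now applies to $\tilde g$ too. If $g$ and $\tilde g$ were monotone in the same direction, equating quantiles in (5) would give $\tilde g-g=h(r)$ $\mu$-almost everywhere. Then $h$ would be constant. So their directions are opposite.

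Let $w=\mathcal L_\mu(V)$. By (5), the translates of $w$ by the numbers $h(r)$ all have the same null sets. Hence every translation preserves the null sets of $w$. Averaging over translations shows that these are the Lebesgue null sets. In particular, $g$ and $\tilde g$ are homeomorphisms of $\mathbb R$.

Put $\psi=\tilde g\circ g^{-1}$. The decreasing map $v\mapsto\psi(v)-h(r)$ preserves $\mathcal L_{q_r}(V)$. This law has a continuous, strictly increasing distribution function, so the map exchanges complementary quantiles and is an involution. Thus
$$\psi(v)-y=\psi^{-1}(v+y)$$
for all $v$ and all $y$ in an interval. Holding $v+y$ fixed shows that $\psi(v)+v$ is locally constant, hence constant. So $g+\tilde g$ is constant, and $\mathcal L_{q_r}(V)$ is symmetric about a continuous nonconstant center $z(r)$.

Up to a constant, the log-density of this law is
$$\Theta_r(v)=\ell_0(v)+\sum_j\ell_j\{r_j-g^{-1}(v)\},$$
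where $\ell_0$ is the log-density of $w$.

The function $\ell_0$ is locally integrable. To see this, restrict $r$ to a compact segment on which $z(r)$ covers an interval $I$. Symmetry bounds $|\ell_0(2z-v)-\ell_0(v)|$ for almost every $v$ in any compact set, uniformly over $z\in I$. By Fubini's theorem, $\ell_0$ is essentially bounded on $2I-v$ for almost every $v$.

**Step 5: the form of $\Theta_r$.** Define the functions
$$S_j(r_j):v\mapsto\ell_j'\{r_j-g^{-1}(v)\}.$$
They are nonconstant, locally bounded, and continuous outside a discrete set. For each test function $\omega$, dominated convergence shows that $\int\Theta_r(v)\omega(v-z)\,dv$ is continuously differentiable in $(r,z)$. For odd $\omega$, it vanishes at $z=z(r)$.

The distribution $\Theta_r'(z(r)+\cdot)$ is odd and nonzero. So at each $r$ some odd $\omega$ gives a nonzero derivative in $z$. By the implicit function theorem, $z(r)$ is continuously differentiable. Differentiating the identity for every odd $\omega$ yields
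$$S_j(r_j)^{[z(r)]}=-\partial_jz(r)\,\Theta_r'(z(r)+\cdot),\qquad j=1,\dots,k. \tag{7}$$

Relabel so that $\partial_3z\ne0$ somewhere. On an open set $O$, we may use $(r_1,r_2,z,r_4,\dots,r_k)$ as coordinates ranging over a box. The function $S_1(r_1)$ is not symmetric about an interval of centers. Shrinking the box, we may therefore assume $S_1(r_1)^{[z]}\ne0$ throughout. By (7), $\partial_1z\ne0$ on $O$, and $S_2(r_2)^{[z]}$ is a multiple of $S_1(r_1)^{[z]}$.

We claim that, after further shrinking, all $S_1(r_1)$ lie in one space $\mathcal W_c$. There are two cases.

- Suppose $1,S_1(r_1),S_2(r_2)$ are independent at some point of the box. They remain so for nearby $r_1$. Since $z$ varies freely, Lemma S.2 applies. The constant $c$ is determined by the fixed function $S_2(r_2)$.
- Otherwise, all $S_1(r_1)$ are, modulo constants, nonzero multiples of one function $S$. Vary only the original coordinate $r_1$ from a point $r^0\in O$. Then $\Theta_r=\Theta_{r^0}+\theta(r_1)S$ modulo constants, and $z(r)$ covers an interval. On that interval, $\Theta_{r^0}^{[z]}$ is a multiple of $S^{[z]}\ne0$. The functions $1,S,\Theta_{r^0}$ are independent, since $\Theta_{r^0}$ is nonconstant and symmetric about $z(r^0)$, whereas $S$ is not symmetric there. Lemma S.2 gives $S\in\mathcal W_c$.

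By (7), $\Theta_r'(z+x)$ is now a multiple of $x$, $\sinh(\sqrt c\,x)$ or $\sin(\sqrt{-c}\,x)$, according to the sign of $c$. The last case contradicts integrability of $e^{\Theta_r}$. Thus, for $r\in O$ and up to a constant,
$$\Theta_r(v)=-C_r\{v-z(r)\}^2\quad\text{or}\quad\Theta_r(v)=-C_r\cosh[\sqrt c\,\{v-z(r)\}]. \tag{8}$$
In particular, $\Theta_r\in\mathcal W_c$ with $c\ge0$. Differentiation in $r_j$ gives $S_j(r_j)\in\mathcal W_c$ for every $j$ and all $r_j$ in an open interval $I_j$.

**Step 6: returning to the scale of $U$.** Let $\mathcal T$ be the span of $1$ and the functions $\ell_j'(r_j-\cdot)$, for $r_j\in I_j$ and $j\le k$. It is contained in $\{F\circ g:F\in\mathcal W_c\}$, so its dimension is two or three. It is closed under distributional differentiation, because $\partial_u=-\partial_{r_j}$ on the generating functions. Its elements are therefore smooth. We show that $g$ is affine.

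Suppose $\dim\mathcal T=3$.

- If $c=0$, both $g'$ and $gg'$ are polynomials in $g$ of degree at most two. So $g'$ is affine in $g$. It cannot change sign, and $g$ is onto $\mathbb R$, so $g'$ is constant.
- If $c>0$, put $y=e^{\sqrt c\,g}$. Both $y'$ and $y'/y^2$ lie in the span of $y^{-1},1,y$. Hence $y'$ is a multiple of $y$, and $g$ is affine.

Suppose $\dim\mathcal T=2$. Then $\mathcal T$ is spanned by $1$ and $S$, where $S(u)=u$ or $S(u)=e^{bu}$. We have $S=F\circ g$ with $F\in\mathcal W_c$ strictly monotone.

- If $F$ is affine, or a constant plus a single exponential, comparing the ranges of $F$ and $S$ shows that $g$ is affine.
- Otherwise $F(v)=C+Ae^{\sqrt c\,v}-Be^{-\sqrt c\,v}$ with $AB>0$. Its range is $\mathbb R$, so $S(u)=u$ and all errors are normal. By (3), $U$ then has all exponential moments under $q_r$. This contradicts $U=F(V)$ and the second form in (8).

Thus $g$ is affine. The functions $\ell_j'$ and, for $r\in O$, the log-density of $q_r$ all lie in the span of $1,u,u^2$, or all lie in the span of $1,e^{bu},e^{-bu}$.

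In the first case, integrability rules out a cubic term in $\ell_j$, and (3) gives Type N. In the second, $\ell_j(x)=a_jx-A_je^{bx}-B_je^{-bx}$ up to a constant. By (3), the log-density of $\mu$ has the same form, with linear coefficient $\sum_{j\ge1}a_j$. This is Type G. ∎

### D. Proofs of Theorem 4.1 and Corollary 4.1

Take two equivalent models, normalized as in Lemma 4.1. In arm $t$, put $\tilde g_t(u)=\tilde g(u+dt)$ and $h_t(r)=f(t,m)-\tilde f(t,m)$, where $m_j=\beta_jt+\lambda_jr_j$. Since $R$ has a positive density, (4) holds for $(\mu_t,g,\tilde g_t,h_t)$ at Lebesgue-almost every $r$.

We may take $h_t$ continuous and (4) valid everywhere. Indeed, $q_r$ is continuous in total variation. If (4) holds along $r^n\to r$, tightness makes $h_t(r^n)$ bounded. Any limit point solves (4) at $r$, and this solution is unique.

Exchanging the models if necessary, assume $\tilde\sigma\ge\sigma$. Then (5) holds with $\kappa=N(0,\tilde\sigma^2-\sigma^2)$. By Lemma 4.2, $h_t$ is constant unless arm $t$ is of Type N or Type G in both models.

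Suppose $h_0$ and $h_1$ are constant. Let $\varphi_Y,\tilde\varphi_Y$ be the characteristic functions of the outcome errors. Compare the joint characteristic functions of $(R_1,Y-\tilde f(T,M))$ in arm $t$, and cancel $\varphi_1$. This gives
$$\varphi_Y(s)e^{ish_t}\int e^{isg(u)+i\xi u}\mu_t(du)=\tilde\varphi_Y(s)\int e^{is\tilde g_t(u)+i\xi u}\mu_t(du).$$
By Fourier uniqueness in $\xi$, for each small $s$,
$$e^{is(\tilde g_t-g)}=e^{ish_t}\varphi_Y(s)/\tilde\varphi_Y(s)\qquad\mu_t\text{-a.e.} \tag{9}$$
Hence $\tilde g_t-g$ is almost surely a constant $b_t$, and $h_t-b_t$ does not depend on $t$.

Overlap in the two models shows that $\mu_0$, $\mu_1$ and the translate of $\mu_1$ by $d$ have the same null sets. Therefore
$$g(U+d)-g(U)=b_1-b_0=h_1-h_0\quad\text{a.s.}$$
So $(d,h_1-h_0)\in\mathcal D$, and $(\tilde\beta,\tilde f)$ has the form in (b). This argument for constant $h_t$ did not use Assumption 4. Conversely, (6) realizes every pair in (b), since an additive constant can be moved between $f$ and $g$. This proves (b).

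For (a), a nonzero element of $\mathcal D$ prevents identification by (6). An arm of Type N or Type G has affine $g$ and a positive confounder density, so $\mathcal D$ is then a whole line. Thus $\mathcal D=\{(0,0)\}$ excludes both types, and (b) gives identification.

For (c), independence of treatment and confounder in both models makes $\mu_0$ equal to its translate by $d$. So $d=0$, and (b) gives sufficiency. Section 5.2 gives necessity. ∎

For Corollary 4.1, apply Lemma 4.1 to $M$. For bounded measurable $a$, divide $E\{a(M^*)e^{i\xi R_1}\mid T=t\}$ by $\varphi_1(\xi)$. This shows that $(U,M^*)$ and $(\tilde U-dt,M^*)$ have the same law in arm $t$.

Now condition on $(T,M^*)=(t,m^*)$. The conditional law of $U$ has a positive continuous density with respect to $\mu_t$, so $g$ and $\tilde g_t$ remain regular. An exceptional type in this stratum would again make $\mathcal D$ a line. By Lemma 4.2, $f-\tilde f$ is therefore a constant $h_{t,m^*}$ in almost every stratum.

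The conditional laws of $U$ have the same null sets, so (9) shows that $h_{t,m^*}$ does not depend on $m^*$. As before, $d=0$ and $h_0=h_1$. Hence $f$ is identified up to a constant, and the law of $(T,U,M,M^*)$ is identified up to an affine change of $U$. The law of $(M(t),M^*(t))$ follows by averaging the conditional law of $(M,M^*)$ given $(T=t,U)$ over the law of $U$. This identifies the effects. ∎

### E. Proof of Theorem 4.2

**(a)** We use the following facts from [19, Section 15]. A self-decomposable law on $\mathbb R$ is infinitely divisible, so its characteristic function has no zeros. Its Lévy measure is absolutely continuous. Each $Z_a$ is infinitely divisible, and its Lévy measure is therefore absolutely continuous too.

We show that the law of $Z_a$ dominates Lebesgue measure. This is clear if it has a normal component, so suppose it has none. Iterating $Z\overset d=aZ+Z_a$ shows that $Z_a$ is unbounded on both sides, because $Z$ is. Its Lévy measure is thus nonzero, and by symmetry we may suppose that it charges $(0,\infty)$.

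Write $Z_a=Z'+Z''$ with independent summands, where $Z'$ is compound Poisson with positive, absolutely continuous jumps. The sum of two jumps has a density that is positive on an interval. So the law of $Z'$ dominates Lebesgue measure on a right half-line. Since $Z'\ge0$, the variable $Z''$ is unbounded below. The claim follows.

Consequently, if $\tilde\sigma\ge\sigma$, equation (5) holds with $\kappa$ either the point mass at zero or a law dominating Lebesgue measure. In the second case, part 1 of Lemma 4.2 makes $h_t$ constant. In the first, part 3 makes it constant unless Type G holds. The rest of Section D is unchanged, and the Type G construction in Section 5.2 holds for any outcome error.

**(b)** After Lemma 4.1, we have $\gamma\tilde\gamma\ge0$, and we may assume $|\tilde\gamma|\le|\gamma|$. Fix an arm and absorb intercepts into $h$, which is continuous as in Section D. If $\tilde\gamma=\gamma$, taking characteristic functions near zero in (4) shows that $h$ is constant.

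Otherwise, $a=\tilde\gamma/\gamma\in[0,1)$. Put $z(r)=h(r)/(\tilde\gamma-\gamma)$, and let $\chi_r$ be the characteristic function of $U-z(r)$ under $q_r$. Equation (4) becomes
$$\chi_r(s)\varphi_Y(s/\gamma)=\chi_r(as)\tilde\varphi_Y(s/\gamma). \tag{10}$$
Near zero, $\chi_r/\chi_{r'}$ is invariant under $s\mapsto as$, so it equals one. Since $\varphi_Y$ is nonzero on a dense set, repeated use of (10) extends $\chi_r=\chi_{r'}$ to $\mathbb R$.

Thus $q_r$ is the translate by $z(r)$ of one fixed law. If $h$ were nonconstant, the support of $\mu$ would be invariant under an interval of translations, and hence equal to $\mathbb R$. Lemma S.1 would then contradict the hypothesis on the errors. So $h$ is constant in each arm, and Section D completes the proof. ∎
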